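\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\hec}[1]{\hat{\vec{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\al}{\mathsf{al}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\algrule}{\noindent\rule{\columnwidth}{2pt}}

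\title{Voltage Control That Comes to Rest:\\ Five Bits on Radial Networks,\\ Linearly Many with One Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voltage controllers with limited communication are usually designed on the assumption that the voltage limits can be met. We ask how many bits the buses need in order to recognize that they cannot be met, and to stop. All results are for the linearized power flow model. On a radial network, we show that one pass of three-bit messages decides exactly whether some admissible change of reactive power improves all violated voltages at once. The test reads only alarm and saturation signs and uses no line reactance. From it we build a controller, coordinated by one bus, that uses five bits per line and round and needs only an upper bound on the reactances. From every initial state and under every constant load, its injections and messages become constant, and the final voltages are within their limits whenever the limits can be met with a prescribed margin. We then show that one loop changes the picture. There are $N$-bus networks with a single loop on which, for margins exponentially small in $N$, every deterministic controller with this guarantee needs $\Omega(N)$ bits on some line, even if it knows the network. For known networks, $4N$ bits always suffice.
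\end{abstract}

\section{Introduction}

Inverters can regulate the voltages of a distribution network through their reactive power, but their capacity is limited. Once some of them saturate, the usual local control laws can settle outside the voltage limits although an acceptable operating point exists~\cite{BCCZ19}. Exchanging information between neighboring buses repairs this~\cite{BCCZ15,QL}. Magn\'usson, Qu, Fischione, and Li~\cite{MQFL} showed that the exchange can be very coarse. In their algorithm a bus sends two signs per iteration, which compare its reactive power with its two capacity limits, and accuracy $\epsilon$ is reached in $\mathcal O(1/\epsilon^2)$ iterations.

In that algorithm the signs are increments. A receiving bus adds them up over time and weights the sums by inverse line reactances, so the signs serve to transmit numbers. It is natural to ask what the signs say \emph{by themselves}, at a single operating point and without the reactances. This question matters most in the case that the analysis in~\cite{MQFL} excludes, where no acceptable operating point exists. The controllers should then stop, so that other measures such as curtailment can take over. They should not stop while reactive power can still solve the problem.

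Later work has obtained linear convergence under quantization~\cite{MSL} and has made the transmissions event triggered~\cite{MFL}. The detection of infeasibility has received less attention. The experiments in~\cite{Ortmann} halt the integration of a violation when all inverters are saturated in the helpful direction. This rule can miss infeasibility caused by an overvoltage and an undervoltage together. The work in~\cite{ZLDT} gives a sufficient condition at a single bus, and an exact condition stating that certain real-valued iterates never agree.

In this paper we study \emph{resting} controllers. Their injections and messages become constant from every initial state and under every constant load, and they end within the voltage limits whenever the limits can be met with a given margin $\rho$. Without such a requirement the number of bits per round says little, because a long message can be sent one bit at a time. At rest this is no longer possible, and the few bits on each line must themselves justify the decision to stop. For the linearized power flow model we prove three results.

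\begin{enumerate}[1)]
\item On a radial network, the alarm and saturation signs determine whether all alarms can be improved at once, whatever the reactances are. A finite-state test with three-bit messages decides this (Theorem~\ref{th:test}). Its verdict certifies infeasibility, and every infeasible load has an operating point at which the certificate appears.
\item On a radial network there is a resting controller with five bits per line, for every number of buses $N$ and every margin (Theorem~\ref{th:radial}). It only compares voltages with fixed thresholds, and it needs only an upper bound on the reactances. Its search is coordinated by one bus and uses a common clock.
\item On some networks with one loop, deterministic resting controllers need $\Omega(N)$ bits on a line when $\rho$ is exponentially small in $N$. This order is optimal for known networks (Theorem~\ref{th:loop}).
\end{enumerate}

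We draw on several earlier ideas. Resting is the control analogue of silent self-stabilization~\cite{DGS}, and splicing two executions along a small cut is the standard way to prove lower bounds for local certificates~\cite{KKP,GS}. Our contribution on that side is the network on which splicing makes two infeasible loads feasible. Conclusions that depend only on signs are the subject of qualitative matrix theory~\cite{BS}, and the signs of Laplacian minors can be studied with the all minors matrix tree theorem~\cite{Chaiken}. We argue directly from a discrete maximum principle, which produces the finite-state test.

The search inside our controller is the center of gravity method~\cite{Levin} applied to the unknown parameters. Cutting planes in parameter space were used for linear programs with hidden constraints in~\cite{BCZ}, where the main difficulty is an infeasible hypothesis. Shrinking sets of consistent models were used for voltage control in~\cite{Yeh}. That work allows an unknown topology and varying loads, but it uses real-valued measurements and assumes that every candidate model is feasible. Here Theorem~\ref{th:test} handles infeasible hypotheses, because it carries a certificate from a wrong model over to the true network.

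\subsection{Notation}
Boldface letters denote vectors and matrices, and $\vec 1$ is the all-ones vector. For a box $\mathcal X$, we write $\Pi_{\mathcal X}$ for the Euclidean projection onto it and $\dist(\cdot,\mathcal X)$ for the Euclidean distance to it. The letters $s,r\in\{+,-\}$ denote signs and are identified with $\pm1$. A conjunction over the empty set is true, and a disjunction over it is false.

\section{System Model and Problem Formulation}

\subsection{System Model}
Consider a connected network with a feeder bus $0$ and buses $\mathcal N=\{1,\ldots,N\}$. We write $i\sim j$ if a line joins $i$ and $j$, and $x_{ij}>0$ for its reactance. Define the positive definite matrix $\vec L$ by
\begin{equation}\label{eq:L}
 (\vec L\vec u)_i=\sum_{j\sim i}\frac{u_i-u_j}{2x_{ij}},\qquad i\in\mathcal N,\quad u_0:=0,
\end{equation}
and let $\vec A=\vec L^{-1}$. The adjustable reactive powers $\vec q$ produce the (squared) voltage magnitudes
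\begin{equation}\label{eq:model}
 \vec v(\vec q)=\vec A\vec q+\vec d .
\end{equation}
The unknown constant $\vec d\in\R^N$ collects everything that is not controlled, and we call it the \emph{load}.

If the network is radial, i.e., a tree, then~\eqref{eq:model} is the linearized branch flow model~\cite{BW} used in~\cite{MQFL}. In that case $A_{ij}$ is twice the total reactance of the lines shared by the paths from the feeder to $i$ and to $j$, see~\cite[Proposition~1]{MQFL}. For networks with loops, \eqref{eq:model} is the usual linearization under a uniform resistance to reactance ratio~\cite{BCCZ15}.

We assume that bus $1$ is the only neighbor of the feeder. For radial networks this loses nothing, since different branches of the feeder do not interact in~\eqref{eq:model}. In a radial network, $\sigma_i$ is the parent of bus $i$, $\ch(i)$ is the set of its children, and $\cT_i$ consists of $i$ and its descendants.

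\subsection{Resting Controllers}
Let $\cQ=[\vec q^{\min},\vec q^{\max}]$ be the box of admissible injections. We allow $q_i^{\min}=q_i^{\max}$, so a bus need not have an inverter. For $0\le\rho\le\frac12\min_i(v_i^{\max}-v_i^{\min})$ let
\[
 \cV_\rho=[\vec v^{\min}+\rho\vec 1,\ \vec v^{\max}-\rho\vec 1].
\]
The load $\vec d$ is \emph{$\rho$-feasible} if $\vec v(\vec q)\in\cV_\rho$ for some $\vec q\in\cQ$.

A \emph{controller} consists of one deterministic machine per bus in $\mathcal N$, with an arbitrary set of states. Time runs in rounds $t$, and all buses know $t$. In each round, bus $i$ determines from its state an injection $q_i(t)\in[q_i^{\min},q_i^{\max}]$ and a message for each neighbor in $\mathcal N$. It then observes $v_i(\vec q(t))$ and the messages sent to it, and updates its state. Messages have fixed lengths. The controller \emph{uses $b$ bits} if, on every line, the two messages of a round have at most $b$ bits together. In this count, the algorithm of~\cite{MQFL} exchanges four bits.

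\begin{definition}\label{def:rest}
Let $\rho>0$. A controller is \emph{$\rho$-resting} if the following hold for every load $\vec d$, every initial round, and all initial states.
\begin{enumerate}[(R1)]
\item After finitely many rounds, all injections and all messages are constant.
\item If $\vec d$ is $\rho$-feasible, then the final voltages lie in $\cV_0$.
\end{enumerate}
\end{definition}

Arbitrary initial states express recovery from a finite period of load changes and transmission errors. If messages are transmitted only when they change, then a resting controller eventually falls silent, and $b$ is the size of the values held at the ends of a line.

\subsection{Sign Patterns}
A \emph{pattern} assigns to each bus $i$ two alarm flags $\al_i^\pm$ and two saturation flags $\sat_i^\pm$. The \emph{$\rho$-pattern} of $(\vec q,\vec v)\in\cQ\times\R^N$ is given by
\begin{align*}
 \al_i^+&\iff v_i<v_i^{\min}+\rho, & \sat_i^+&\iff q_i=q_i^{\max},\\
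 \al_i^-&\iff v_i>v_i^{\max}-\rho, & \sat_i^-&\iff q_i=q_i^{\min}.
\end{align*}
So $\al_i^s$ says that $v_i$ should move in direction $s$, and $\sat_i^s$ says that $q_i$ cannot. A voltage change $\vec u$ requires the injection change $\vec L\vec u$. We therefore call $\vec u\in\R^N$ \emph{improving} for a pattern if, for all $i$ and $s$,
\begin{subequations}\label{eq:imp}
\begin{align}
 \al_i^s&\ \Longrightarrow\ s\,u_i>0,\label{eq:impa}\\
 \sat_i^s&\ \Longrightarrow\ s\,(\vec L\vec u)_i\le0.\label{eq:impb}
\end{align}
\end{subequations}
The pattern is \emph{blocked} if it has no improving vector. A blocked pattern stays blocked when further flags are set to true.

\begin{prop}\label{prop:cert}
The following hold on every network and for every $\rho\ge0$ as above.
\begin{enumerate}[a)]
\item If the $\rho$-pattern of $(\vec q,\vec v(\vec q))$ is blocked for some $\vec q\in\cQ$, then $\vec d$ is not $\rho$-feasible.
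\item Let $\vec q\in\cQ$, $\vec v\notin\cV_\rho$, and $\vec y=\Pi_{\cV_\rho}(\vec v)-\vec v$. If $\vec q=\Pi_\cQ(\vec q+\gamma\vec A\vec y)$ for some $\gamma>0$, then the $\rho$-pattern of $(\vec q,\vec v)$ is blocked.
\item If $\vec d$ is not $\rho$-feasible and $\vec q$ minimizes $\dist(\vec v(\vec q),\cV_\rho)$ over $\cQ$, then the $\rho$-pattern of $(\vec q,\vec v(\vec q))$ is blocked.
\end{enumerate}
\end{prop}

This is ordinary duality, and we recall the proof in Section~\ref{sec:prel}. It shows that blocked patterns form a complete set of infeasibility certificates. As it stands, however, checking one means solving the linear program~\eqref{eq:imp}, which involves every reactance.

\section{Voltage Control That Comes to Rest}

Section~\ref{sec:alg} describes two algorithms for radial networks. Section~\ref{sec:main} states their properties and the lower bound for networks with a loop.

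\subsection{Algorithms}\label{sec:alg}
The first algorithm runs from the leaves toward the feeder.

\algrule

\noindent\textbf{Sign Test}

\vspace{-0.2cm}
\algrule
\begin{enumerate}[\bf a)]
\item \textbf{Local Computation:} For both signs $s$, bus $i$ evaluates
\begin{subequations}\label{eq:test}
\begin{align}
 \sW_i^s&=\al_i^s\vee\textstyle\bigvee_{j\in\ch(i)}\sP_j^s,\\
 \sB_i^s&=\sat_i^s\wedge\textstyle\bigwedge_{j\in\ch(i)}\sC_j^s,\\
 \sC_i^s&=\sW_i^{-s}\vee\sB_i^s,\\
 \sP_i^s&=\sW_i^s\wedge\sB_i^s .
\end{align}
\end{subequations}
It has a \emph{conflict} if $\sW_i^+$ and $\sW_i^-$ both hold.
\item \textbf{Communication:} The symbol of bus $i$ is $\bot$ if it has a conflict or has received $\bot$ from a child. Otherwise it is $(\sC_i^+,\sC_i^-,\sP_i^+,\sP_i^-)$. Each bus $i\ne1$ sends its symbol to its parent.
\item \textbf{Verdict:} Bus $1$ reports ``blocked'' if its symbol is $\bot$ or if $\sP_1^+\vee\sP_1^-$ holds.
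\end{enumerate}
\algrule

For $s=+$ the four variables read as follows. The voltage of bus $i$ has to rise ($\sW$). The bus can get no help from its own subtree ($\sB$). It cannot rise unless its parent rises at least as much ($\sC$). The voltage of its parent has to rise ($\sP$).

Since $\sP_i^s$ implies both $\sC_i^+$ and $\sC_i^-$, and $\sP_i^+\wedge\sP_i^-$ implies a conflict, only seven symbols occur. They fit in three bits. If the buses repeat steps a) and b) in every round while the pattern is fixed, then the symbols become correct from the leaves upward, whatever they were initially.

As an example, take the chain $0\sim1\sim2$. Let bus $2$ have an undervoltage at full injection, and let bus $1$ have an overvoltage. Then $\sP_2^+$ holds and bus $1$ has a conflict, however much capacity it has left.

The second algorithm looks for an operating point that is either acceptable or blocked. Bus $1$ coordinates it. The buses know the tree, the limits, the margin $\rho>0$, and a number $X$ that bounds all reactances from above. Let $\bar q$ be the largest of the numbers $|q_i^{\min}|,|q_i^{\max}|$, and put
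\begin{equation}\label{eq:RK}
\begin{aligned}
 R&=\max\big\{2N^2X\bar q,\ \max_i(v_i^{\max}-v_i^{\min})\big\},\\
 K&=\lceil 5N\ln(24R/\rho)\rceil .
\end{aligned}
\end{equation}
A \emph{hypothesis} $\theta$ is a vector of $N$ reactances together with a load, taken from
\[
 \Theta=[0,X]^N\times[\vec v^{\min}-2R\vec 1,\ \vec v^{\max}+2R\vec 1].
\]
Let $\vec v(\vec q;\theta)$ be the voltages that $\theta$ predicts. By the path formula for $\vec A$, they are linear in $\theta$.

Bus $1$ stores a counter $k\in\{1,\ldots,K\}$ and a full-dimensional polytope $\cH\subseteq\Theta$. With a fixed rule for ties, $\cH$ determines
\begin{itemize}
\item its centroid $\hat\theta$, whose reactances are positive;
\item a minimizer $\hec q$ of $\dist(\vec v(\cdot\,;\hat\theta),\cV_{\rho/2})$ over $\cQ$, and the prediction $\hec v=\vec v(\hec q;\hat\theta)$;
\item the \emph{trial point} $\tilde{\vec q}$, obtained by rounding each $\hat q_i$ to the nearest of $\lceil4R/\rho\rceil+1$ equally spaced points from $q_i^{\min}$ to $q_i^{\max}$.
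\end{itemize}
The clock divides time into frames of equal length, and the following steps are carried out in each frame.

\algrule

\noindent\textbf{VC-R Algorithm: Voltage Control with Rest}

\vspace{-0.2cm}
\algrule
\begin{enumerate}[\bf a)]
\item \textbf{Check:} For $2N+1$ rounds the buses hold their injections and repeat the Sign Test on the current $\rho$-pattern. Each bus adds a fourth bit $e_i$ to its symbol, which is $1$ if $v_i\notin[v_i^{\min},v_i^{\max}]$ or if $e_j=1$ for a child $j$. Bus $1$ sets $\go=1$ if $e_1=1$ and the verdict is not ``blocked'', and sets $\go=0$ otherwise. Every bus passes its latest value of $\go$ to its children.
\item \textbf{Rest:} A bus that ends step a) with $\go=0$ goes on as in step a) until the frame ends. Otherwise it takes part in steps c)--e).
\item \textbf{Report:} Each bus compares $v_i$ with $v_i^{\min}$, $v_i^{\min}+\rho$, $v_i^{\max}-\rho$, and $v_i^{\max}$. The four outcomes are relayed to bus $1$.
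\item \textbf{Update:} Bus $1$ looks for a pair $(i,s)$ such that the outcomes at bus $i$ imply
\begin{equation}\label{eq:surprise}
 s\,(v_i-\hat v_i)>\rho/2 .
\end{equation}
If there is one and $k<K$, it increases $k$ by one and replaces $\cH$ by
\begin{equation}\label{eq:cut}
 \big\{\theta\in\cH:\ s\,\big(v_i(\tilde{\vec q};\theta)-v_i(\tilde{\vec q};\hat\theta)\big)\ge0\big\}.
\end{equation}
Otherwise it \emph{restarts} with $k=1$ and $\cH=\Theta$.
\item \textbf{Control:} The grid indices of the new trial point are relayed from bus $1$ at one bit per round. All buses switch to this point when the frame ends.
\end{enumerate}
\algrule

Each line carries four bits toward the feeder and one bit away from it. With pipelining on a fixed schedule, step c) takes $\mathcal O(N)$ rounds and step e) takes $\mathcal O(N\log(R/\rho))$ rounds. This fixes the length of a frame.

\subsection{Main Results}\label{sec:main}
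The first theorem (proved in Section~\ref{sec:pf1}) says that the Sign Test solves the linear program~\eqref{eq:imp} exactly.

\begin{theorem}[Signs Suffice]\label{th:test}
On a radial network with arbitrary positive reactances, a pattern is blocked if and only if the Sign Test reports ``blocked''. In particular, the set of blocked patterns depends only on the tree.
\end{theorem}

By Proposition~\ref{prop:cert}, the test can watch over any control law that keeps $\vec q$ in $\cQ$. Applied to the pattern of an operating point, it never declares a feasible load infeasible. It detects every infeasible load at the points of least squared violation.

\begin{remark}[Two Bits Are Too Few]
No exact test that only sends messages toward the feeder can use two bits per line. Take the chain $0\sim1\sim2\sim3$ with an inverter at each of the buses $1,2,3$. Bus $2$ has six possible symbols. With no flags at buses $2$ and $3$, its four variables are false. The flag $\al_2^{-s}$ alone gives only $\sC_2^s$. The flags $\al_2^s,\sat_2^s,\sat_3^s$ give $\sP_2^s$, and the flags $\al_2^-,\al_3^+,\sat_3^+$ give $\bot$. If bus $1$ has no flags, the pattern is blocked exactly for $\bot$. For the other symbols, it is blocked exactly when $\sP_2^s$ holds if bus $1$ has only $\al_1^{-s}$, and exactly when $\sC_2^s$ holds if bus $1$ has only $\al_1^s$ and $\sat_1^s$. So the six cases need six different messages.
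\end{remark}

Theorem~\ref{th:test} also applies to feedback with a wrong model. Such feedback was observed to work well in~\cite{Ortmann}, for a different control law.

\begin{corollary}[Wrong Reactances]\label{cor:wrong}
Let the network be radial, let $\vec d$ be $0$-feasible, and let $\hec A$ be formed from arbitrary positive reactances on the same tree. For every $\gamma>0$, the fixed points of
\[
 \vec q\mapsto\Pi_\cQ\Big(\vec q+\gamma\hec A\big(\Pi_{\cV_0}(\vec v(\vec q))-\vec v(\vec q)\big)\Big)
\]
are exactly the points $\vec q\in\cQ$ with $\vec v(\vec q)\in\cV_0$.
\end{corollary}

The corollary concerns equilibria and does not assert convergence. The next theorem (proved in Section~\ref{sec:pf2}) gives a controller that does terminate.

\begin{theorem}[Radial Networks]\label{th:radial}
On a radial network with reactances in $(0,X]$, the VC-R Algorithm is $\rho$-resting and uses five bits. From every initial state and for every load, it changes the injections at most $2K$ times, with $K$ as in~\eqref{eq:RK}, and it is at rest after $\mathcal O(N^2\log^2(R/\rho))$ rounds. At rest, either $\vec v\in\cV_0$, or the Sign Test certifies that $\vec d$ is not $\rho$-feasible.
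\end{theorem}

The injections stay in $\cQ$ throughout. The voltages may leave their limits during the search, and we do not bound the computation at bus $1$.

Theorem~\ref{th:test} fails as soon as there is a bridge circuit. Join two unsaturated inverters by two paths, each containing one bus without an inverter. Let these two buses have opposite alarms, and let there be no other alarm. This pattern is blocked exactly when the two buses divide the reactances of their paths in the same ratio. The last theorem (proved in Section~\ref{sec:pf3}) shows that no choice of controller avoids difficulties of this kind. In part a), voltages are shifted and scaled so that their limits are $\pm1$.

\begin{theorem}[Networks with Loops]\label{th:loop}\leavevmode
\begin{enumerate}[a)]
\item For every $m\ge1$ there is a network with $N=12m$, with exactly one loop, with all reactances within a factor $5$ of each other, and with $\cV_0=[-1,1]^N$, that has the following property. If $0<\rho\le10^{-6}4^{-m}$, then every $\rho$-resting controller for it that uses $b$ bits has
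\begin{equation}\label{eq:lower}
 b>\frac m2-4\log_2m-27 .
\end{equation}
This holds even though the buses may know the network, measure their voltages exactly, and have unlimited memory.
\item For every network with known reactances and every margin $\rho>0$, there is a $\rho$-resting controller that uses $4N$ bits.
\end{enumerate}
\end{theorem}

Thus, in the worst case over known networks and over margins, the number of bits is at most five without loops and $\Theta(N)$ with one loop. Choosing $m$ according to $\rho$ gives the lower bound $\Omega(\min\{N,\log(1/\rho)\})$ for networks with one loop and at most $N$ buses.

\section{Analysis}

We first prove Proposition~\ref{prop:cert} and then the three theorems. Two technical steps are deferred to the appendices.

\subsection{Preliminaries: Proof of Proposition~\ref{prop:cert}}\label{sec:prel}
For a), if $\vec q^\star\in\cQ$ and $\vec v(\vec q^\star)\in\cV_\rho$, then $\vec A(\vec q^\star-\vec q)$ is improving.

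For b), put $\vec w=\vec A\vec y$. If $sy_i>0$, then $\al_i^s$ holds. If $sw_i>0$, then the fixed point equation gives $\sat_i^s$. Since $\vec y\ne\vec 0$, an improving $\vec u$ would satisfy
\[
 0<\vec y\tran\vec u=\vec w\tran\vec L\vec u\le0,
\]
which is impossible.

For c), the gradient of $\frac12\dist(\vec v(\vec q),\cV_\rho)^2$ is $-\vec A\vec y$, where $\vec y$ is formed from $\vec v=\vec v(\vec q)$. So a minimizer satisfies the fixed point equation in b). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:test} and Corollary~\ref{cor:wrong}}\label{sec:pf1}
We regard~\eqref{eq:test} as defining the variables at all buses, with or without conflicts. The verdict is ``blocked'' exactly when some bus has a conflict or $\sP_1^+\vee\sP_1^-$ holds. With $c_i=1/(2x_{\sigma_ii})$, Equation~\eqref{eq:L} becomes
\begin{equation}\label{eq:flux}
 (\vec L\vec u)_i=c_i(u_i-u_{\sigma_i})+\sum_{j\in\ch(i)}c_j(u_i-u_j).
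\end{equation}

Suppose first that $\vec u$ is improving. We show by induction from the leaves that
\begin{subequations}
\begin{align}
 \sW_i^s&\ \Longrightarrow\ su_i>0,\label{eq:sW}\\
 \sB_i^s\text{ and }su_i>0&\ \Longrightarrow\ su_i\le su_{\sigma_i},\label{eq:sB}\\
 \sC_i^s&\ \Longrightarrow\ su_i\le\max\{0,su_{\sigma_i}\},\label{eq:sC}\\
 \sP_i^s&\ \Longrightarrow\ su_{\sigma_i}>0.\label{eq:sP}
\end{align}
\end{subequations}
Implication~\eqref{eq:sW} follows from~\eqref{eq:impa} and from~\eqref{eq:sP} at the children. Under the hypothesis of~\eqref{eq:sB}, every child $j$ has $su_j\le su_i$ by~\eqref{eq:sC}. So $s$ times the sum in~\eqref{eq:flux} is nonnegative, and~\eqref{eq:impb} gives $su_i\le su_{\sigma_i}$. Implications~\eqref{eq:sC} and~\eqref{eq:sP} follow from the first two.

By~\eqref{eq:sW} there is no conflict. By~\eqref{eq:sP} and $u_0=0$, neither $\sP_1^+$ nor $\sP_1^-$ holds. Hence the verdict is not ``blocked''.

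For the converse we must show that the seven symbols lose no relevant information. Call a pair $(a,b)\in\R^2$ \emph{realizable at $i$} if there are numbers $u_j$, $j\in\cT_i\cup\{\sigma_i\}$, with $u_{\sigma_i}=a$ and $u_i=b$, that satisfy~\eqref{eq:imp} at all buses of $\cT_i$. Call $a$ \emph{admissible for $i$} if $sa>0$ for every $s$ such that $\sP_i^s$ holds. The following result is proved in Appendix~\ref{app:ext}.

\begin{prop}\label{prop:ext}
Suppose that no bus in $\cT_i$ has a conflict. Let $a$ be admissible for $i$, and let $s$ be a sign.
\begin{enumerate}[a)]
\item Some pair $(a,b)$ is realizable at $i$.
\item If $sa>0$, there is such a pair with $sb\le sa$.
\item If $\sC_i^s$ is false, then for every $M$ there is such a pair with $sb\ge M$.
\end{enumerate}
\end{prop}

If the verdict is not ``blocked'', then there is no conflict and $a=0$ is admissible for bus $1$. Part a) then gives an improving vector. This proves Theorem~\ref{th:test}.

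For Corollary~\ref{cor:wrong}, every $\vec q\in\cQ$ with $\vec v(\vec q)\in\cV_0$ is clearly a fixed point. Let $\vec q$ be a fixed point with $\vec v(\vec q)\notin\cV_0$. By Proposition~\ref{prop:cert}b), applied to $\hec A$, the $0$-pattern of $(\vec q,\vec v(\vec q))$ is blocked for the wrong reactances. By Theorem~\ref{th:test} it is blocked for the true ones. This contradicts Proposition~\ref{prop:cert}a). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:radial}}\label{sec:pf2}
We use Gr\"unbaum's inequality~\cite{Gr}: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

\emph{Stopping is correct.} Consider a frame that is executed from its beginning. The pattern is constant during step a). So the upward messages are correct from round $N+1$ on, and by the end of the step all buses hold and send the correct value of $\go$. If $\go=0$, no injection or message changes again. In that case either $\vec v\in\cV_0$, or the $\rho$-pattern is blocked by Theorem~\ref{th:test} and $\vec d$ is not $\rho$-feasible by Proposition~\ref{prop:cert}a). It remains to bound the number of frames with $\go=1$.

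\emph{A set of good hypotheses.} For reactances in $[0,X]$, all entries of $\vec A$ lie in $[0,2NX]$. Hence $|(\vec A\vec q)_i|\le R$ on $\cQ$, and
\begin{align}
 |v_i(\vec q;\theta)-v_i(\vec q;\theta')|&\le6R\quad(\vec q\in\cQ,\ \theta,\theta'\in\Theta),\label{eq:diam}\\
 |v_i(\tilde{\vec q};\hat\theta)-\hat v_i|&\le\rho/4 .\label{eq:round}
\end{align}
In~\eqref{eq:diam} the reactances contribute at most $R$ and the loads at most $5R$. In~\eqref{eq:round} we used that rounding moves each injection by at most $\bar q\rho/(4R)$.

Let $\theta^\star\in\Theta$ consist of the true reactances and the projection of $\vec d$ onto $[\vec v^{\min}-2R\vec 1,\vec v^{\max}+2R\vec 1]$. If this projection changes $d_i$, then for every $\vec q\in\cQ$ both $v_i(\vec q)$ and $v_i(\vec q;\theta^\star)$ lie beyond the same voltage limit. So $\theta^\star$ reproduces all outcomes in step c). Put $\kappa=\rho/(24R)$ and
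\[
 \Theta^\star=\theta^\star+\kappa(\Theta-\theta^\star)\subseteq\Theta .
\]
This set has $\kappa^{2N}$ times the volume of $\Theta$. By linearity and~\eqref{eq:diam},
\begin{equation}\label{eq:good}
 |v_i(\vec q;\theta)-v_i(\vec q;\theta^\star)|\le\rho/4\quad(\vec q\in\cQ,\ \theta\in\Theta^\star).
\end{equation}

\emph{Every unsuccessful trial gives a cut.} Suppose that the buses inject the trial point of $\cH$ and that $\go=1$. We claim that a pair $(i,s)$ as in~\eqref{eq:surprise} exists. If $\hec v\in\cV_{\rho/2}$, any bus that violates its voltage limits provides one.

If $\hec v\notin\cV_{\rho/2}$, then by Proposition~\ref{prop:cert}c) the $(\rho/2)$-pattern of $(\hec q,\hec v)$ is blocked for the reactances of $\hat\theta$. By Theorem~\ref{th:test} it is also blocked for the true reactances. The observed $\rho$-pattern is not blocked, so it lacks a flag of this predicted pattern. Rounding preserves saturation, so the missing flag is an alarm. If it is $\al_i^+$, then $\hat v_i<v_i^{\min}+\rho/2$ while bus $i$ reports $v_i\ge v_i^{\min}+\rho$. This implies~\eqref{eq:surprise} with $s=+$. The case of $\al_i^-$ is symmetric, and the claim follows.

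For any pair $(i,s)$ chosen in step d), inequality~\eqref{eq:surprise} holds with $v_i(\tilde{\vec q};\theta^\star)$ in place of $v_i$. Together with~\eqref{eq:round} and~\eqref{eq:good}, it gives
\[
 s\,\big(v_i(\tilde{\vec q};\theta)-v_i(\tilde{\vec q};\hat\theta)\big)>0\quad\text{for all }\theta\in\Theta^\star.
\]
So the cut~\eqref{eq:cut} removes no point of $\Theta^\star$. Its boundary is a hyperplane through $\hat\theta$, since $v_i(\tilde{\vec q};\theta)$ depends on the $i$-th load coordinate with coefficient one.

\emph{Counting.} Suppose that the first $K$ trial points after a restart all gave $\go=1$. We would obtain $K$ successive cuts through centroids, all keeping $\Theta^\star$, and hence
\[
 \kappa^{2N}\le(1-1/e)^K\le e^{-0.45K}\le\kappa^{2.25N}.
\]
This is false, because $\kappa<1$. So one of these trial points gives $\go=0$.

From an arbitrary initial state, the first frame may be incomplete, and it changes the injections at most once. At most $K-1$ further changes occur before the algorithm rests or restarts, and at most $K$ occur from the restart on. This gives at most $2K$ changes and $\mathcal O(K)$ frames, each of $\mathcal O(N\log(R/\rho))$ rounds. \hfill$\blacksquare$

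\subsection{Proof of Theorem~\ref{th:loop}}\label{sec:pf3}
We begin with b). Run the VC-R Algorithm on a spanning tree of $\mathcal N$ rooted at bus $1$, with two changes. First, each bus sends the flags of its whole subtree in place of its symbol, and bus $1$ decides~\eqref{eq:imp} from the known matrix $\vec L$. This takes at most $4(N-1)+2$ bits per line. Second, a hypothesis is a load only. We take $R$ at least as large as all widths $v_i^{\max}-v_i^{\min}$ and all $|(\vec A\vec q)_i|$ with $\vec q\in\cQ$, and we round finely enough for~\eqref{eq:round}. The proof in Section~\ref{sec:pf2} then applies in dimension $N$. It no longer needs Theorem~\ref{th:test}, since every hypothesis has the true reactances.

For a) we construct $2^m$ infeasible loads. If $b$ is small, two of the resulting rest states can be spliced into a rest state that violates the voltage limits under a $\rho$-feasible load.

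\emph{The network.} Let $n=4m$ and $h=2m$, and call $2x_{ij}$ the \emph{length} of a line. There are $n$ inverter buses $a_0,\ldots,a_{n-1}$, indexed modulo $n$, each with the range $[-3,3]$. Bus $a_0$ is joined to the feeder by a line of length $1$. \emph{Segment $k$} is a path of total length $1$ from $a_k$ to $a_{k+1}$. It passes through two \emph{passive} buses, whose injection is fixed at $0$. A passive bus has \emph{gain} $g$ if its distance from $a_k$ is $1/(1+g)$.

The two gains in segment $k$ are $1/2$ and $\gamma_k$. Here $\gamma_k=2$ for odd $k$, and
\[
 \gamma_{2j-2}=2\exp(2^{-j}),\qquad\gamma_{h+2j-2}=2\exp(-2^{-j})
\]
for $j=1,\ldots,m$. Since $1/(1+\gamma_k)\in[0.23,0.46]$, all line lengths lie in $[1/5,1]$. There are $3n=12m$ buses besides the feeder, and there is one loop.

Call $\vec w\in\R^N$ \emph{segmentwise linear} if $(\vec L\vec w)_p=0$ at every passive bus $p$. Equivalently, at a passive bus $p$ of gain $g$ in segment $k$,
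\begin{equation}\label{eq:interp}
 w_p=\frac{g\,w_{a_k}+w_{a_{k+1}}}{1+g}.
\end{equation}
Such a vector also satisfies
\begin{equation}\label{eq:inj}
 (\vec L\vec w)_{a_k}=2w_{a_k}-w_{a_{k-1}}-w_{a_{k+1}}+\mathbf 1_{\{k=0\}}w_{a_0}.
\end{equation}
For $\vec q\in\cQ$ the vector $\vec A\vec q$ is segmentwise linear. The diagonal entry of $\vec A$ at $a_k$ is the effective resistance between $a_k$ and the feeder, with lengths as resistances, so it is at most $n$. Since $\vec A$ is positive definite, the same bound holds for all $|A_{a_ka_l}|$. Therefore
\begin{equation}\label{eq:range}
 |(\vec A\vec q)_{a_k}|\le3n^2\qquad(\vec q\in\cQ).
\end{equation}

\emph{The loads.} A string $\omega\in\{0,1\}^m$ \emph{selects} one passive bus in each segment, whose gain we denote by $g_k(\omega)$. For $j=1,\ldots,m$ and $k\in\{2j-2,\,h+2j-2\}$, the rule is
\[
 \big(g_k(\omega),g_{k+1}(\omega)\big)=
 \begin{cases}(\gamma_k,\ 1/2)&\text{if }\omega_j=1,\\ (1/2,\ 2)&\text{if }\omega_j=0.\end{cases}
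\]
With $G(\omega)=\exp\big(\sum_j\omega_j2^{-j}\big)\in[1,e)$, this gives
\begin{equation}\label{eq:prod}
 \prod_{k=0}^{h-1}g_k(\omega)=G(\omega),\qquad\prod_{k=h}^{n-1}g_k(\omega)=\frac1{G(\omega)}.
\end{equation}
Different strings satisfy $|G(\omega)-G(\omega')|\ge2^{-m}$.

Let $\vec d^\omega$ equal $-(-1)^k(1+\rho)$ at the selected bus of segment $k$, and $0$ at all buses that are not selected. If $\vec w$ is segmentwise linear and $y_k=(-1)^kw_{a_k}$, then by~\eqref{eq:interp} the selected bus $p$ of segment $k$ has
\begin{equation}\label{eq:sel}
 (-1)^k(w_p+d_p^\omega)=\frac{g_k(\omega)\,y_k-y_{k+1}}{1+g_k(\omega)}-1-\rho .
\end{equation}
Keeping all these values at least $-1$ requires $y_{k+1}<g_k(\omega)y_k$ for every $k$. By~\eqref{eq:prod} this gives $y_n<y_0$, whereas $y_n=y_0$ because $n$ is even. So no $\vec d^\omega$ is $0$-feasible.

\emph{Two similar rest states.} Suppose that a $\rho$-resting controller uses $b\le m/2-4\log_2m-27$ bits. For each $\omega$, run it under $\vec d^\omega$ until it rests, say at $\vec q^\omega$. Some bus then violates its voltage limits.

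Let $\cS$ consist of $a_0,\ldots,a_h$ and the passive buses between them, and let $\cS'=\mathcal N\setminus\cS$. Exactly two lines join $\cS$ to $\cS'$. For each $\omega$ record
\begin{itemize}
\item the final messages on these two lines;
\item one of the sets $\cS,\cS'$ that contains a violating bus;
\item the integers $\lfloor100(\vec A\vec q^\omega)_{a_k}\rfloor$ for $k\in\{0,h,h+1,n-1\}$.
\end{itemize}
By~\eqref{eq:range}, the number of possible records is at most
\[
 2^{2b+1}(601n^2)^4<2^{2b+54}m^8\le2^m .
\]
Hence two strings $\omega\ne\omega'$ have the same record.

\emph{Splicing.} Let $(\vec q'',\vec v'')$ agree with the final injections and voltages of the run $\omega$ on $\cS$, and with those of the run $\omega'$ on $\cS'$. Define the \emph{spliced load} $\vec d''=\vec v''-\vec A\vec q''$. The following result is proved in Appendix~\ref{app:splice}.

\begin{prop}\label{prop:splice}
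After exchanging $\omega$ and $\omega'$ if necessary, the spliced load is $\rho$-feasible.
\end{prop}

Choose a round $T$ at which both runs are at rest. Start a third run at round $T$ under the load $\vec d''$. Give the buses of $\cS$ their states from the run $\omega$, and the buses of $\cS'$ their states from the run $\omega'$.

In round $T$ the injections are $\vec q''$, so the voltages are $\vec v''$. The messages between $\cS$ and $\cS'$ are those of both earlier runs. Thus every bus observes what it observed in its own earlier run, and it moves to the same next state. By induction the voltages equal $\vec v''$ forever.

The two runs have a violating bus in the same one of the sets $\cS,\cS'$. So $\vec v''\notin\cV_0$, in either order of $\omega$ and $\omega'$. With Proposition~\ref{prop:splice}, this contradicts (R2) and proves~\eqref{eq:lower}. \hfill$\blacksquare$

\section{Conclusion}
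In the linearized model of a radial network, alarm and saturation signs are enough to certify that voltage regulation is infeasible. A controller can therefore come to rest under every load with five bits per line. With one loop, the same guarantee can require a number of bits proportional to the size of the network.

Three questions remain. We do not know the smallest constant that can replace five. Our search is coordinated by one bus, and it would be useful to have an equally fast one in which all buses follow simple local rules. Finally, the Sign Test is exact only for the linearized model, and we have not studied the effect of line losses on it.

\begin{thebibliography}{99}
\bibitem{BCCZ19} S.~Bolognani, R.~Carli, G.~Cavraro, and S.~Zampieri, ``On the need for communication for voltage regulation of power distribution grids,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~6, no.~3, pp.~1111--1123, 2019.
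\bibitem{BCCZ15} S.~Bolognani, R.~Carli, G.~Cavraro, and S.~Zampieri, ``Distributed reactive power feedback control for voltage regulation and loss minimization,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~4, 2015.
\bibitem{QL} G.~Qu and N.~Li, ``Optimal distributed feedback voltage control under limited reactive power,'' arXiv:1810.11121.
\bibitem{MQFL} S.~Magn\'usson, G.~Qu, C.~Fischione, and N.~Li, ``Voltage control using limited communication,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~6, no.~3, pp.~993--1003, 2019. arXiv:1704.00749.
\bibitem{MSL} S.~Magn\'usson, H.~Shokri-Ghadikolaei, and N.~Li, ``On maintaining linear convergence of distributed learning and optimization under limited communication,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.
\bibitem{MFL} S.~Magn\'usson, C.~Fischione, and N.~Li, ``Optimal voltage control using event triggered communication,'' in \emph{Proc. ACM e-Energy}, 2019.
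\bibitem{Ortmann} L.~Ortmann, A.~Hauswirth, I.~Caduff, F.~D\"orfler, and S.~Bolognani, ``Experimental validation of feedback optimization in power distribution grids,'' \emph{Electr. Power Syst. Res.}, art.~106782, 2020. arXiv:1910.03384.
\bibitem{ZLDT} B.~Zhang, A.~Y.~S. Lam, A.~Dom\'inguez-Garc\'ia, and D.~Tse, ``An optimal and distributed method for voltage regulation in power distribution systems,'' arXiv:1204.5226.
\bibitem{DGS} S.~Dolev, M.~G. Gouda, and M.~Schneider, ``Memory requirements for silent stabilization,'' \emph{Acta Informatica}, vol.~36, 1999.
\bibitem{KKP} A.~Korman, S.~Kutten, and D.~Peleg, ``Proof labeling schemes,'' \emph{Distributed Computing}, vol.~22, 2010.
\bibitem{GS} M.~G\"o\"os and J.~Suomela, ``Locally checkable proofs in distributed computing,'' \emph{Theory of Computing}, vol.~12, 2016.
\bibitem{BS} R.~A. Brualdi and B.~L. Shader, \emph{Matrices of Sign-Solvable Linear Systems}. Cambridge University Press, 1995.
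\bibitem{Chaiken} S.~Chaiken, ``A combinatorial proof of the all minors matrix tree theorem,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~3, 1982.
\bibitem{Levin} A.~Yu. Levin, ``On an algorithm for the minimization of convex functions,'' \emph{Soviet Math. Dokl.}, vol.~6, 1965.
\bibitem{BCZ} X.~Bei, N.~Chen, and S.~Zhang, ``Solving linear programming with constraints unknown,'' arXiv:1304.1247.
\bibitem{Yeh} C.~Yeh, J.~Yu, Y.~Shi, and A.~Wierman, ``Robust online voltage control with an unknown grid topology,'' in \emph{Proc. ACM e-Energy}, 2022. arXiv:2206.14369.
\bibitem{BW} M.~E. Baran and F.~F. Wu, ``Optimal sizing of capacitors placed on a radial distribution system,'' \emph{IEEE Trans. Power Del.}, vol.~4, no.~1, 1989.
\bibitem{Gr} B.~Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol.~10, pp.~1257--1261, 1960.
\end{thebibliography}

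\appendices

\section{Proof of Proposition~\ref{prop:ext}}\label{app:ext}
We use induction from the leaves, so the proposition may be assumed at the children of $i$.

Call $b$ \emph{compatible} if $sb>0$ for every $s$ such that $\sW_i^s$ holds. Equivalently, $u_i=b$ satisfies~\eqref{eq:impa} at $i$, and $b$ is admissible for every child. Bus $i$ has no conflict, so the compatible numbers form $\R$ or an open half-line starting at $0$. If $\sW_i^{-s}$ is false, then every $b$ with $sb>0$ is compatible.

For compatible $b$ define
\[
 \Phi(b)=\Big\{\sum_{j\in\ch(i)}c_j(b-b_j):\ (b,b_j)\text{ realizable at }j\Big\},
\]
with $\Phi(b)=\{0\}$ at a leaf. This set is nonempty by part a) at the children. The conditions~\eqref{eq:imp} are positively homogeneous, so $\Phi(\lambda b)=\lambda\Phi(b)$ for $\lambda>0$. By~\eqref{eq:flux}, a pair $(a,b)$ is realizable at $i$ if and only if $b$ is compatible and some $f\in\Phi(b)$ satisfies
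\begin{equation}\label{eq:real}
 r\,\big(c_i(b-a)+f\big)\le0\quad\text{for every $r$ with }\sat_i^r .
\end{equation}
We distinguish three cases.

\smallskip
\noindent\underline{\textbf{Case 1:}} \emph{Bus $i$ has at most one saturation flag, and $\sB_i^+$ and $\sB_i^-$ are false.}
If it has no saturation flag, then~\eqref{eq:real} is vacuous. If it has $\sat_i^r$, then $\sC_j^r$ is false for some child $j$. Part c) at $j$ then shows that $rf$ is unbounded below on $\Phi(b)$. Either way, $(a,b)$ is realizable for every compatible $b$.

Taking $|b|$ small gives a) and b). If $\sC_i^s$ is false, then $\sW_i^{-s}$ is false, which gives c).

\smallskip
\noindent\underline{\textbf{Case 2:}} \emph{Bus $i$ has exactly one saturation flag $\sat_i^r$, and $\sB_i^r$ holds.}
By symmetry let $r=+$. We make two observations.
\begin{enumerate}[(i)]
\item Let $a>0$. Fix a compatible $b_0$ and some $f_0\in\Phi(b_0)$. For all small $\lambda>0$ we have $c_i(\lambda b_0-a)+\lambda f_0<0$, so $(a,\lambda b_0)$ is realizable.
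\item Let $\sW_i^+$ be false, and let $b<0$ and $b\le a$. Then $b$ is compatible. By part b) with $s=-$, each child $j$ has a realizable pair $(b,b_j)$ with $b_j\ge b$. So some $f\in\Phi(b)$ is nonpositive, and $(a,b)$ is realizable.
\end{enumerate}
If $a>0$, then (i) gives a) and b). If $a\le0$, then admissibility means that $\sP_i^+$ is false, so $\sW_i^+$ is false. Now (ii) gives a), and for $a<0$ it gives b) with $b=a$.

In c), only $s=-$ can occur, because $\sB_i^+$ implies $\sC_i^+$. If $\sC_i^-$ is false, then $\sW_i^+$ is false, and (ii) allows arbitrarily negative $b$.

\smallskip
\noindent\underline{\textbf{Case 3:}} \emph{Bus $i$ has both saturation flags.}
Deleting one of them leaves $\sW_i^\pm$ and all variables of the descendants unchanged. It can only change $\sB_i^\pm$, $\sC_i^\pm$, and $\sP_i^\pm$ from true to false. So $a$ stays admissible, and the hypothesis of the part to be proved stays true.

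Apply Cases 1 and 2 to the two patterns obtained in this way. We get vectors $\vec u'$ and $\vec u''$ on $\cT_i\cup\{\sigma_i\}$ with
\[
 (\vec L\vec u')_i\le0\le(\vec L\vec u'')_i .
\]
Both take the value $a$ at $\sigma_i$, both satisfy all other conditions~\eqref{eq:imp} on $\cT_i$, and both satisfy the required inequality for $b$, if there is one. All these conditions are convex. So a convex combination of $\vec u'$ and $\vec u''$ with $(\vec L\vec u)_i=0$ completes the proof. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:splice}}\label{app:splice}
Write $\vec z=\vec A\vec q^\omega$, $g_k=g_k(\omega)$, and $G=G(\omega)$, and use primes for the same quantities of $\omega'$. Put $\eta=1/100$ and $\Delta_k=z'_{a_k}-z_{a_k}$. Since the two records agree,
\begin{equation}\label{eq:close}
 |\Delta_k|<\eta\quad\text{for }k\in\{0,h,h+1,n-1\}.
\end{equation}

\smallskip
\noindent\underline{\textbf{Choice of the order.}} Let
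\[
 E=\eta|G-G'|+\Delta_h-G'\Delta_0 .
\]
Exchanging the strings turns $E$ into $\eta|G-G'|-\Delta_h+G\Delta_0$. The two values add up to
\[
 2\eta|G-G'|+(G-G')\Delta_0\ge\eta|G-G'|\ge\eta2^{-m}.
\]
We may therefore assume that $E\ge\eta2^{-m-1}$.

\smallskip
\noindent\underline{\textbf{Target values.}} Define $y_0,\ldots,y_h$ and $y'_h,\ldots,y'_n$ by
\begin{align*}
 y_0&=\eta\sign(G-G'),\\
 y_{k+1}&=g_ky_k-2\rho(1+g_k)&&(0\le k<h),\\
 y'_h&=y_h+\Delta_h,\\
 y'_{k+1}&=g'_ky'_k-2\rho(1+g'_k)&&(h\le k<n-1),\\
 y'_n&=y_0+\Delta_0 .
\end{align*}
Every product of consecutive terms of the sequence $g_0,\ldots,g_{h-1},g'_h,\ldots,g'_{n-1}$ is at most $4e<11$. Indeed, the factors $2$ and $1/2$ cancel within each complete pair, at most two terms are unpaired, and the positive exponents sum to less than $1$. Each subtracted term is at most $10\rho$. So the subtracted terms together change any value of the recursion by at most
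\[
 110n\rho=440m\rho\le2^{-m}/600 ,
\]
where we used $\rho\le10^{-6}4^{-m}$ and $m\le2^m$. It follows that
\begin{equation}\label{eq:small}
 |y_k|,\ |y'_k|\le22\eta+110n\rho\le1/2 .
\end{equation}
Carrying the recursion one step further and using~\eqref{eq:prod}, we obtain
\begin{align*}
 g'_{n-1}y'_{n-1}&-2\rho(1+g'_{n-1})-y'_n\\
 &\ge\frac{Gy_0+\Delta_h}{G'}-110n\rho-y_0-\Delta_0\\
 &=\frac{E}{G'}-110n\rho\ \ge\ 0,
\end{align*}
because $E/G'\ge2^{-m}/600$. Hence
\begin{equation}\label{eq:slack}
 \frac{g_ky_k-y_{k+1}}{1+g_k}\ge2\rho,\qquad\frac{g'_ly'_l-y'_{l+1}}{1+g'_l}\ge2\rho
\end{equation}
for all $0\le k<h\le l<n$. By~\eqref{eq:small}, both fractions are at most $1/2$.

\smallskip
\noindent\underline{\textbf{A feasible point.}} Let $\vec u$ be the segmentwise linear vector with
\[
 u_{a_k}=\begin{cases}(-1)^ky_k-z_{a_k}&\text{for }0\le k\le h,\\ (-1)^ky'_k-z'_{a_k}&\text{for }h\le k\le n.\end{cases}
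\]
The two formulas agree at $a_h$ and at $a_0=a_n$, since $h$ and $n$ are even. Put $\vec q^\star=\vec q''+\vec L\vec u$, and let $\vec v^\star=\vec v''+\vec u$ be its voltages under the load $\vec d''$. With the segmentwise linear vectors $\vec w=\vec z+\vec u$ and $\vec w'=\vec z'+\vec u$, we have
\[
 (\vec q^\star,\vec v^\star)=\begin{cases}(\vec L\vec w,\ \vec w+\vec d^\omega)&\text{on }\cS,\\ (\vec L\vec w',\ \vec w'+\vec d^{\omega'})&\text{on }\cS'.\end{cases}
\]

We first check the voltages, with buses selected by $\omega$ on $\cS$ and by $\omega'$ on $\cS'$. At a bus that is not selected, \eqref{eq:interp} and~\eqref{eq:small} give $|v_i^\star|\le1/2$. At the selected bus $p$ of segment $k$, \eqref{eq:sel} and~\eqref{eq:slack} give $(-1)^kv_p^\star\in[-1+\rho,-1/2]$. So $\vec v^\star\in\cV_\rho$.

Finally we check the injections. They vanish at the passive buses. By~\eqref{eq:small}, we have $|w_{a_k}|\le1/2$ for $0\le k\le h$ and $|w'_{a_k}|\le1/2$ for $h\le k\le n$. For $k\in\{h+1,n-1\}$, \eqref{eq:close} gives $|w_{a_k}|=|w'_{a_k}-\Delta_k|\le1/2+\eta$. These are all the values that enter~\eqref{eq:inj}, so
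\[
 |q^\star_{a_k}|\le5(1/2+\eta)<3\quad\text{for every }k .
\]
Thus $\vec q^\star\in\cQ$, and $\vec d''$ is $\rho$-feasible. \hfill$\blacksquare$

\end{document}
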